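# Optimal Sample Complexity for Estimating the Minorization Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many simulated transitions are needed to estimate, within a factor $K$, the minorization time $t_{\rm minorize}$ of a policy in a tabular Markov decision process. When all states are sampled equally often, the answer is a step function of $K$. Let $K_r=\inf_{x>0}x/\Pr(\mathrm{Poisson}(x)\ge r)$, so that $K_1=1$, $K_2\approx3.35$ and $K_3\approx5.15$. For $K_r<K<K_{r+1}$, the sample complexity is $\widetilde\Theta(|S|^{1+1/r}t_{\rm minorize})$, where $S$ is the state space. The same rate holds for a single trajectory when all stationary probabilities are $\Omega(1/|S|)$. In particular, the mixing time of a nonreversible chain can be estimated within a constant factor with an exponent of $|S|$ arbitrarily close to one. Our estimator runs in polynomial time and needs no prior knowledge. For fully adaptive queries we prove a lower bound that is superlinear in $|S|$ for every $K$ and tight for $K<K_2$.

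## 1 Introduction

This paper gives matching upper and lower bounds on the cost of measuring how quickly a policy in a Markov decision process (MDP) forgets its initial state.

Wang, Blanchet and Glynn (2024) express the sample complexity of average reward MDPs through the *minorization time*. For a given policy, this is the least ratio $m/q$ such that the $m$-step transition laws from all states share a common component of mass $q$. It is equivalent to the mixing time $t_{\rm mix}$ up to universal constants, but its definition involves no arbitrary threshold. It bounds the span of the policy's bias for every reward in $[0,1]$, and it yields nonasymptotic error bars for steady-state simulation (Glynn and Ormoneit, 2002). These uses require only an upper bound of the right order.

We therefore ask for the cost of computing, for a given policy, a number $\hat t$ with
$$t_{\rm minorize}\le\hat t\le K\,t_{\rm minorize}.$$
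Learning the transition matrix takes order $|S|^2$ samples. This cost can be avoided, but only once $K$ is large enough. The relevant thresholds are
$$K_r:=\inf_{x>0}\frac{x}{\Pr(\mathrm{Poi}(x)\ge r)},\qquad r=1,2,\dots\tag{1.1}$$

**Theorem 0 (Informal).** *Let $K_r<K<K_{r+1}$. If all states are sampled equally often, the sample complexity of estimating the minorization time of a policy within a factor $K$ is*
$$\widetilde\Theta\big(|S|^{1+1/r}\,t_{\rm minorize}\big).$$

Tildes hide logarithmic factors and constants depending on $K$. Theorems 1 and 3 are the formal statements. Table 1 shows the first few regimes.

**Table 1.** The exponent of $|S|$ as a function of $K$, with endpoints rounded.

| $K$ | $(1,\,3.35)$ | $(3.35,\,5.15)$ | $(5.15,\,6.80)$ | $(6.80,\,8.37)$ | $K\to\infty$ |
|---|---|---|---|---|---|
| Exponent | $2$ | $3/2$ | $4/3$ | $5/4$ | $1+(1+o(1))/K$ |

### 1.1 Literature Review

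**Complexity parameters in average reward RL.** The algorithm of Wang et al. (2024) takes a bound on the minorization times of all policies as input, and the authors note that such a bound can be hard to obtain. Tuynman et al. (2024) show that the diameter can be estimated, whereas the optimal bias span cannot. Zurek and Chen (2025) learn policies at the optimal rate without prior knowledge. These results do not estimate the minorization time or the mixing time of any policy.

**Estimation of mixing times.** Table 2 lists the closest work, with each guarantee translated into an approximation factor. We write $\eta_{\min}$ for the least stationary probability.

Spectral methods lose a factor $\log(1/\eta_{\min})$ in passing from a gap to a mixing time. The tester of Batu et al. (2013) is only guaranteed to accept chains that are polynomially close to equilibrium, which loses a factor $\log|S|$. Wolfer (2019) obtains a constant factor through contraction coefficients. That method learns transition laws in total variation, so its worst-case cost is at least quadratic in $|S|$. Judd and Esposito (2026) prove lower bounds for a different quantity, the average mixing time. We know of no earlier tradeoff between the approximation factor and the exponent of $|S|$.

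**Table 2.** Upper bounds for estimating $t_{\rm mix}$ or $t_{\rm minorize}$.

| Origin | Access | Factor | Samples ($\widetilde O$) |
|---|---|---|---|
| Hsu et al. (2019), reversible chains | trajectory | $O(\log(1/\eta_{\min}))$ | $t_{\rm mix}/\eta_{\min}$ |
| Wolfer and Kontorovich (2019) | trajectory | $O(\log(1/\eta_{\min}))$ | $t_{\rm mix}^3/\eta_{\min}$ |
| Batu et al. (2013) | adaptive | $O(\log\lvert S\rvert)$ | $\lvert S\rvert^{5/3}t_{\rm mix}$ |
| Wolfer (2019) | trajectory | constant | at least quadratic in $\lvert S\rvert$ |
| This paper | equal allocation | any $K>K_r$ | $\lvert S\rvert^{1+1/r}t_{\rm minorize}$ |
| This paper | trajectory | any $K>K_r$ | $\lvert S\rvert^{1/r}t_{\rm minorize}/\eta_{\min}$ |

**Techniques.** We use compositions of random maps, as in Propp and Wilson (1996), and the splitting construction of Athreya and Ney (1978) and Nummelin (1978). A random chain with $k$ successors per state mixes in about $\log|S|/\log k$ steps, an instance of the entropic time of Bordenave et al. (2019). Our Lemma 3 is an entrywise bound at that time scale, which allows arbitrary dependence between rows.

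The lower bound uses moment matching, as developed for support size estimation by Raskhodnikova et al. (2009), Valiant and Valiant (2011) and Wu and Yang (2019). The numbers (1.1) also occur as the core thresholds of random graphs (Pittel et al., 1996), although we use no result about cores.

### 1.2 Algorithm Methodology

Drawing one successor for every state gives a random map from $S$ to itself. We compose $m$ such maps, average $k$ independent compositions, and multiply $L$ independent averages. The result is an unbiased estimate of the $mL$-step transition matrix. The mass shared by all rows of a matrix is a concave function of that matrix. Hence the shared mass of our estimate is, in expectation, at most the true shared mass, for every $k$.

The difficulty is to show that little mass is lost. A minorization with parameters $(m,q)$ lets the true chain regenerate with probability $q$ in each block of $m$ steps, and one regeneration erases the initial state. In the estimate, a regeneration spreads each state over only $k$ successors. We prove that $r$ regenerations erase the initial state once $k$ exceeds $|S|^{1/r}$ by logarithmic factors, whatever the chain does between them. In the worst case regenerations arrive as a Poisson process, and waiting for $r$ of them costs exactly the factor $K_r$.

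For the lower bound, we start from a chain whose jumps are almost uniform. In a hidden tree of depth $r$, we replace its jump laws by sparse ones that produce almost the same data. From the root, the new chain needs $r+1$ jumps to spread out, so its minorization time is larger by nearly $K_{r+1}$.

## 2 Minorization Times and Sampling Models: Definitions

Consider an MDP with a finite state space $S$, $|S|\ge2$, and fix a stationary policy $\pi$. We write $P$ for its transition matrix $P_\pi$. Rewards play no role, and $r$ always denotes a positive integer. Measures are row vectors, functions are column vectors, and inequalities are entrywise. Thus $\mathbf 1\psi$ is the matrix whose rows all equal $\psi$.

### 2.1 The Minorization Time

The *Doeblin coefficient* of a nonnegative matrix is
$$D(M):=\sum_{y\in S}\min_{x\in S}M(x,y).$$
For stochastic $M$, it is the largest $q$ such that $M\ge q\mathbf 1\psi$ for some probability vector $\psi$.

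**Definition 1** (Wang et al., 2024). The minorization time is
$$t_{\rm minorize}(P):=\inf_{m\ge1}\frac m{D(P^m)}.$$

We abbreviate it to $t_*$.

**Assumption 1.** The chain is uniformly ergodic, that is, $t_*<\infty$.

The infimum is then attained, since $m/D(P^m)\ge m$. There is a unique stationary distribution $\eta$. The following facts are standard; see Makur and Singh (2023) for background.

**Lemma 1.**

1. *$D$ is monotone, positively homogeneous and superadditive, and hence concave.*
2. *For stochastic $M,M'$, we have $1-D(MM')\le(1-D(M))(1-D(M'))$.*
3. *$\sum_{j\ge0}\max_{x,x'}\|P^j(x,\cdot)-P^j(x',\cdot)\|_{\rm TV}\le t_*$.*

In (1.1), $K_1=1$. For $r\ge2$ the infimum is attained, because the ratio diverges at $0$ and at $\infty$. It follows that $K_r$ is strictly increasing. Markov's inequality gives $K_r\ge r$, the choice $x=r$ gives $K_r\le2r$, and the law of large numbers gives $K_r/r\to1$.

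### 2.2 Sampling Models

A generative model returns an independent draw from $P(x,\cdot)$ when queried at $x$. We distinguish three forms of access. In each, the estimator may randomize and may choose when to stop.

- **Sweeps.** Each round queries every state once and costs $|S|$ samples. This is the equal allocation used in model-based planning.
- **Trajectory.** The estimator observes one path of the chain from a fixed initial state.
- **Adaptive queries.** Each queried state may depend on all earlier observations.

We identify a sweep with the $0$–$1$ stochastic matrix that records the sampled successors. Its expectation is $P$.

**Definition 2.** An estimator is *$K$-accurate* on a class of chains if, for each chain in the class, it stops and returns $\hat t\in[t_*,Kt_*]$ with probability at least $0.9$.

## 3 Optimal Sample Complexities under a Generative Model

### 3.1 The Estimator and its Sample Complexity

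The basic experiment is the following.

> **Algorithm 1.** $\mathrm{Trial}(m,L,k)$
>
> 1. For $l=1,\dots,L$, form $k$ products of $m$ fresh sweeps each. Let $\widehat Q_l$ be their average.
> 2. Return $D(\widehat Q_1\cdots\widehat Q_L)$.

It uses $mLk$ sweeps. Given $r\ge1$ and $\epsilon,\delta\in(0,1/2]$, set
$$\bar L=\Big\lfloor\frac{2K_r}\epsilon\Big\rfloor,\qquad\beta=\frac{\epsilon^2}{6K_r},\qquad\ell=\log\frac{64|S|^3}{\beta^2},$$
$$k_1=\Big\lceil160\,\ell\Big(\frac{32|S|}{\beta^2}\Big)^{1/r}\Big\rceil,\qquad k_2=\Big\lceil\frac{32\bar L^2}{\beta^2}\log\frac{8\bar Lk_1|S|}\beta\Big\rceil.\tag{3.1}$$
We search over the block lengths $m_1=1$ and $m_{i+1}=\max\{m_i+1,\lfloor(1+\epsilon)m_i\rfloor\}$.

> **Algorithm 2.** Estimation of the minorization time
>
> **Input:** $r,\epsilon,\delta$. Initialize $\hat t=\infty$. For $i=1,2,\dots$:
>
> 1. If $m_i\ge\hat t$, return $\hat t$.
> 2. For each $L=1,\dots,\bar L$, average $\lceil(2\beta^2)^{-1}\log(4i^2\bar L/\delta)\rceil$ independent runs of $\mathrm{Trial}(m_i,L,k_1k_2)$. Subtract $\beta$ and call the result $\hat q$. If $\hat q>0$, replace $\hat t$ by $\min\{\hat t,\,m_iL/\hat q\}$.

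**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 2 returns $\hat t$ with*
$$t_*\le\hat t\le\frac{1+\epsilon}{(1-\epsilon)^2}K_r\,t_*$$
*and uses at most*
$$C\,(r/\epsilon)^C\,|S|^{1+1/r}\,t_*\,\log^2|S|\,\log\frac{\log(3t_*)}\delta$$
*samples, where $C$ is a universal constant.*

We prove Theorem 1 in Appendix A.

*Remark.* Every factor $K>K_r$ is reached by taking $\epsilon$ small. Since the dependence on $r$ is polynomial, we may also take $r$ of order $\log|S|/\log\log|S|$. This gives an approximation factor of that order from $\widetilde O(|S|t_*)$ samples.

The estimator also runs on a single path. We let the $i$th sweep send each state $x$ to the state that follows the $i$th visit to $x$.

**Theorem 2.** *Suppose also that $\eta_{\min}>0$. With probability at least $1-2\delta$, this version of Algorithm 2 attains the accuracy of Theorem 1 after $\widetilde O(|S|^{1/r}t_*/\eta_{\min})$ steps. It need not know $\eta_{\min}$.*

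The proof is also in Appendix A.

### 3.2 Lower Bounds

**Theorem 3.** *Fix $r\ge1$ and $1\le K<K_{r+1}$. There is $c=c(r,K)>0$ such that the following holds whenever $|S|\ge1/c$ and $t\ge1/c$. Let an estimator be $K$-accurate on the chains with $t_*\le t/c$ and $\eta_{\min}\ge c/|S|$. Then on some such chain with $t_*\le2t$, with probability at least $1/2$, it uses more than*

1. *$c\,|S|^{1+1/r}\,t/\log^2|S|$ samples, if it uses sweeps;*
2. *$c\,|S|^{1+1/r}\,t/\log^3|S|$ samples, if it uses a trajectory;*
3. *$c\,|S|^{1+1/(2^r-1)}\,t/\log^2|S|$ samples, if it uses adaptive queries.*

We prove Theorem 3 in Appendix B.

*Remark.* Parts 1 and 2 match Theorems 1 and 2 up to logarithmic factors, which establishes Theorem 0. Part 3 with $r=1$ shows that no use of the generative model avoids the quadratic cost when $K<K_2$.

*Remark.* Wang et al. (2024, Section 2.2) record that $t_{\rm minorize}\le22\,t_{\rm mix}\le22\log(16)\,t_{\rm minorize}$. Consequently, for large $K$, estimating the mixing time within a factor $K$ from sweeps has sample complexity $|S|^{1+\Theta(1/K)}t_{\rm mix}$, up to logarithmic factors.

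## 4 Concluding Remarks

Our results have three limitations. First, for adaptive queries and $r\ge2$, we locate the exponent only between $1+1/(2^r-1)$ and $1+1/r$. We do not know whether adaptivity helps in this range.

Second, we do not settle the boundary values $K=K_r$. The constants and logarithms have not been optimized, and those in (3.1) are too large for practical use.

Third, we treat a given policy. By a union bound, sweeps over all state-action pairs serve any fixed list of policies at a logarithmic extra cost in its length. We do not determine the complexity of estimating the maximum over all policies.

# Appendices

## A Statistical Properties of the Estimator

The analysis rests on a two-sided bound for the mean of one trial, proved in Appendix C.1.

**Proposition A.1.** *Let $L\le\bar L$, and let $\phi(m,L)$ be the expected output of $\mathrm{Trial}(m,L,k_1k_2)$. For every $0<q\le D(P^m)$,*
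$$\Pr(\mathrm{Bin}(L,q)\ge r)-\beta\ \le\ \phi(m,L)\ \le\ D(P^{mL}).$$

The next lemma, proved in Appendix D, supplies a good block length and a good number of blocks.

**Lemma 2.** *There are positive integers $m'\le t_*$ and $L$ such that $q:=(1-\epsilon)m'/t_*$ satisfies*
$$\epsilon/2\le q\le D(P^{m'})\qquad\text{and}\qquad Lq\le K_r\Pr(\mathrm{Bin}(L,q)\ge r).$$

### A.1 Proof of Theorem 1

Write $K=K_r(1+\epsilon)/(1-\epsilon)^2$, and imagine that the trials for all $(i,L)$ are generated in advance. By Hoeffding's inequality, all their averages are within $\beta$ of their means, except with probability $\sum_i\delta/(2i^2)\le\delta$. We work on this event.

Each $\hat q$ is at most $D(P^{m_iL})$ by Proposition A.1. Every candidate $m_iL/\hat q$ is therefore at least $t_*$, and so $\hat t\ge t_*$.

Take $m',q,L$ from Lemma 2 and put $b=\Pr(\mathrm{Bin}(L,q)\ge r)$. Then $L\le K_r/q$, so $L\le\bar L$. Also $b\ge q/K_r\ge\epsilon/(2K_r)$, so $3\beta\le\epsilon b$.

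The grid contains a point $m\in[m',(1+\epsilon)m']$. If the algorithm stops before processing $m$, then $\hat t\le m\le Kt_*$. Otherwise, since $D(P^m)\ge q$ by Lemma 1, the pair $(m,L)$ gives $\hat q\ge b-3\beta\ge(1-\epsilon)b$. From then on,
$$\hat t\le\frac{(1+\epsilon)m'L}{(1-\epsilon)b}=\frac{1+\epsilon}{(1-\epsilon)^2}\cdot\frac{Lq}b\cdot t_*\le Kt_*.$$

In both cases every processed block length is at most $Kt_*$. Since $m_{i+1}\ge(1+\epsilon/2)m_i$, these lengths sum to at most $3Kt_*/\epsilon$, and there are $O(\epsilon^{-1}\log(3Kt_*))$ of them. The number of sweeps is thus at most $3Kt_*\epsilon^{-1}\bar L^2k_1k_2$ times the largest number of repetitions in Step 2. Substituting (3.1) and $K_r\le2r$ gives the sample bound. ∎

### A.2 Proof of Theorem 2

A path can be generated by attaching to each state $x$ an independent i.i.d. sequence with law $P(x,\cdot)$ and reading its next entry at each visit. The chain is irreducible, so every entry is eventually read. The sweeps extracted from the path are therefore independent and have the correct law.

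It remains to bound the time needed for $n$ sweeps. Fix $y$ and let $u(x)=\sum_{j\ge0}(P^j(x,y)-\eta(y))$. Then $u-Pu=\mathbf 1_{\{y\}}-\eta(y)$, and $\max u-\min u\le t_*$ by Lemma 1. If $V_N$ counts the visits to $y$ before time $N$, then $V_N-N\eta(y)+u(X_N)$ is a martingale.

By optional stopping, the first time at which $V_N=n$ has mean at most $(n+t_*)/\eta(y)$, from any initial state. Apply Markov's inequality on successive time intervals and take a union bound over $y$. With probability at least $1-\delta$, the first $n$ sweeps are complete within
$$\lceil2(n+t_*)/\eta_{\min}\rceil\,\lceil\log_2(|S|/\delta)\rceil$$
steps. Theorem 1 now gives the result. ∎

## B Lower Bound Construction

Fix $r$ and $K<K_{r+1}$. Choose $\omega\in(0,1/2)$ so small that, for all sufficiently large $t$,
$$\frac{Kt}{1-\omega}<\left(\frac1{(t-1)K_{r+1}}+\frac{3\omega}t\right)^{-1}.\tag{B.1}$$
Put $\rho=\omega/(30r)$. Decreasing $\omega$ if necessary, we assume that $1/\rho$ is an integer. Let $J=\lceil3\log_2|S|\rceil$. Below, $o(1)$ refers to $|S|\to\infty$, uniformly in $t$ and in the estimator.

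The following proposition, proved in Appendix C.2, gives each state one nearly uniform row and $r$ nearly sparse rows that produce the same first samples.

**Proposition B.1.** *Fix $a>0$. Let $|S|^a\le n_1\le\dots\le n_r$ be integers with $\kappa_j:=8n_jJ^2/\rho\le|S|$. Independently for each state $x$, one can construct probability vectors $W_j(x,\cdot)$, sets $\Gamma_j(x)\subseteq S$ and sequences $Y_j(x)$, for $0\le j\le r$, with $\Gamma_0(x)=\emptyset$. For each $j$, given $(W_j(x,\cdot),\Gamma_j(x))$, the sequence $Y_j(x)$ is i.i.d. with law $W_j(x,\cdot)$. With probability $1-o(1)$, the following hold for all $x,y\in S$ and $1\le j\le r$.*

- *(a) $W_0(x,y)\ge(1-\omega)/|S|$ and $\sum_{x'}(W_0(x',y)-1/|S|)_+\le\omega$.*
- *(b) $W_j(x,y)\ge\rho/(3|S|)$ and $W_j(x,\Gamma_j(x))\ge1-\omega$.*
- *(c) $|\Gamma_j(x)|\le\kappa_j$, and $y$ belongs to at most $\kappa_j$ of the sets $\Gamma_j(x')$.*
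- *(d) The first $n_j$ entries of $Y_j(x)$ and $Y_0(x)$ agree.*

### B.1 Proof of Theorem 3

**Parameters.** Let $p=r$ in parts 1 and 2, and $p=2^r-1$ in part 3. Set
$$n=\Big\lfloor\frac\rho{8J^2}\Big(\frac{\omega|S|}2\Big)^{1/p}\Big\rfloor,\qquad\kappa=\frac{8nJ^2}\rho.$$
In parts 1 and 2, take $n_j=n$. In part 3, take $n_j=n\kappa^{2^{j-1}-1}$, so that $\kappa_j=\kappa^{2^{j-1}}$ and $n_j=n\kappa_1\cdots\kappa_{j-1}$. In all cases,
$$\kappa_1\cdots\kappa_r=\kappa^p\le\omega|S|/2.\tag{B.2}$$
Apply Proposition B.1, and let $\mathcal G$ be the event that (a)–(d) hold.

**Two chains.** Choose a root $o$ uniformly from $S$, independently of everything else. Starting from $\Lambda_0=T_0=\{o\}$, define
$$\Lambda_j=\Big(\bigcup_{x\in\Lambda_{j-1}}\Gamma_j(x)\Big)\setminus T_{j-1},\qquad T_j=T_{j-1}\cup\Lambda_j,\qquad1\le j\le r.$$
Give type $\sigma(x)=j$ to the states in $\Lambda_{j-1}$ for $1\le j\le r$, and type $0$ to all other states. Let $W'(x,\cdot)=W_{\sigma(x)}(x,\cdot)$, and put
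$$P_0=(1-1/t)I+W_0/t,\qquad P'=(1-1/t)I+W'/t.$$

We answer a query at $x$ by tossing a coin with success probability $1/t$. On failure we return $x$. On success, which we call a *jump*, we return the next unread entry of $Y_0(x)$ for $P_0$, or of $Y_{\sigma(x)}(x)$ for $P'$.

This is a valid simulator for $P'$. Indeed, for any fixed assignment $\sigma_0$, the event $\{\sigma=\sigma_0\}$ depends only on $o$ and the sets $\Gamma_{\sigma_0(x)}(x)$. Given $o$, the types, and the selected rows and sets, the selected sequences are therefore independent and have the required laws.

**Their minorization times.** Work on $\mathcal G$. Both jump matrices have all entries at least $\rho/(3|S|)$. Thus both chains have $\eta_{\min}\ge\rho/(3|S|)$ and minorization time at most $3t/\rho$, and they belong to the class in the theorem if $c\le\rho/3$. Moreover, (a) gives
$$t_{\rm minorize}(P_0)\le t/(1-\omega)\le2t.\tag{B.3}$$

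Let $T=T_r$. By (c) and (B.2), $|T|\le\omega|S|$. For any $x'\notin T$ and $m\ge1$,
$$D(P'^m)\le P'^m(o,S\setminus T)+P'^m(x',T).$$
States outside $T$ have type $0$, so a jump from such a state enters $T$ with probability at most $2\omega$. The expected number of jumps is $m/t$. Hence the second term is at most $2\omega m/t$.

For $j\le r$, a jump from $T_{j-1}$ lands outside $T_j$ with probability at most $\omega$, by (b). A path from $o$ that ends outside $T$ either makes more than $r$ jumps or has a $j$th jump of this kind for some $j\le r$. Hence the first term is at most $\Pr(\mathrm{Bin}(m,1/t)\ge r+1)+\omega m/t$.

A Bernoulli variable with mean $1/t$ is stochastically dominated by $\mathrm{Poi}(1/(t-1))$. Definition (1.1) therefore gives
$$\frac{D(P'^m)}m\le\frac1{(t-1)K_{r+1}}+\frac{3\omega}t\qquad\text{for all }m.$$
Together with (B.1) and (B.3), this shows that
$$t_{\rm minorize}(P')>K\,t_{\rm minorize}(P_0)\qquad\text{on }\mathcal G.\tag{B.4}$$

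**Coupling the two runs.** Run the estimator on both chains with the same coins and the same internal randomness. Given a budget $N$, let $N_x$ count the jumps from $x$ among the first $N$ samples of the run on $P_0$. Define
$$\mathcal C=\{N_x\le n_j\text{ for all }1\le j\le r\text{ and }x\in\Lambda_{j-1}\}.$$
On $\mathcal G\cap\mathcal C$, the two runs agree for $N$ samples, by (d). We choose $N$ in each model so that $\Pr(\mathcal C^c)\le0.1+o(1)$.

*Sweeps.* Take $N=|S|\lfloor nt/2\rfloor$. Each $N_x$ is dominated by a binomial variable with mean at most $n/2$. Thus $\Pr(\mathcal C^c)\le|S|e^{-n/6}=o(1)$.

*Trajectory.* Take $N=\lfloor|S|nt/(8J)\rfloor$, and condition on a matrix $W_0$ satisfying (a). From $\eta=\eta W_0$ we obtain $\max\eta\le1/|S|+\omega\max\eta$, so $\max\eta\le2/|S|$. By Lemma 1 and (B.3), from any initial state the expected number of jumps from $x$ in $N$ steps is at most
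$$\frac{N\eta(x)+2t}t\le\frac n{4J}+2\le\frac12\lfloor n/J\rfloor$$
for large $|S|$. Markov's inequality and $J$ applications of the strong Markov property give $\Pr(N_x>n)\le2^{-J}$. A union bound over $x$ yields $\Pr(\mathcal C^c)=o(1)$.

*Adaptive queries.* Take $N=\lfloor|S|nt/(10r)\rfloor$. Since $\mathbb E\sum_xN_x\le N/t$, the expected number of states with $N_x>n_j$ is at most $N/(tn_j)$. By (c), a given state belongs to $\Lambda_{j-1}$ for at most $\kappa_1\cdots\kappa_{j-1}$ choices of the root. The root is independent of all the sets $\Gamma_j(x)$ and of the run on $P_0$. Therefore
$$\Pr(\mathcal G\cap\mathcal C^c)\le\sum_{j=1}^r\frac N{tn_j}\cdot\frac{\kappa_1\cdots\kappa_{j-1}}{|S|}=\frac{rN}{tn|S|}\le0.1.$$

**Conclusion.** Suppose that on every chain of the class with $t_*\le2t$, the estimator uses at most $N$ samples with probability at least $1/2$. With probability at least $0.4-o(1)$, its run on $P_0$ then stops within $N$ samples and returns at most $Kt_{\rm minorize}(P_0)$.

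With probability at least $0.3-o(1)$, the event $\mathcal G\cap\mathcal C$ holds as well. The run on $P'$ then returns the same value, which by (B.4) is less than $t_{\rm minorize}(P')$. For large $|S|$, this contradicts $K$-accuracy. Since $n$ is of order $|S|^{1/p}/\log^2|S|$, the three choices of $N$ give the three bounds. ∎

## C Proofs of Key Propositions

### C.1 Proof of Proposition A.1

The main step is the following lemma, proved in Appendix D. The rows of each random matrix in it may be arbitrarily dependent.

**Lemma 3.** *Let $\ell\ge1$ and $k\ge160\ell$. For $j\le r$ and $i\le k$, let $G_{j,i}$ be independent random stochastic matrices with $\mathbb EG_{j,i}=\mathbf 1\psi_j$. Put $M_j=k^{-1}\sum_iG_{j,i}$. Then*
$$\mathbb E\big[(1-D(M_1\cdots M_r))^2\big]\le4|S|(80\ell/k)^r+8|S|^3e^{-\ell}.$$

*Proof of Proposition A.1.* Independence gives $\mathbb E[\widehat Q_1\cdots\widehat Q_L]=P^{mL}$. The upper bound follows from Jensen's inequality.

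For the lower bound, choose $\psi$ with $P^m\ge q\mathbf 1\psi$. View each product of $m$ sweeps as a map $F$. Using independent coins, *mark* each pair $(F,x)$ with probability $q\psi(F(x))/P^m(x,F(x))$. Then
$$\Pr\big((F,x)\text{ is marked},\ F(x)=y\big)=q\psi(y).$$

Split the maps in each block into $k_1$ batches of size $k_2$. Within a batch, let $f(x)$ be the fraction of maps marked at $x$. Let $G(x,\cdot)$ and $H(x,\cdot)$ be the empirical laws of $F(x)$ over the marked and unmarked maps, respectively, using $\psi$ for an empty collection. Row $x$ of the batch average is then
$$f(x)G(x,\cdot)+(1-f(x))H(x,\cdot).$$
Given the marks at $x$, the marked values $F(x)$ have law $\psi$. Hence $\mathbb EG=\mathbf 1\psi$.

Let $A_l$ and $B_l$ be the averages of the matrices $G$ and $H$ over the batches of block $l$. Put $\xi=\beta/(8\bar L)$, $a_1=(q-\xi)_+$ and $a_0=(1-q-\xi)_+$. By Hoeffding's inequality and (3.1), all fractions $f(x)$ are within $\xi$ of $q$, except with probability $2\bar Lk_1|S|e^{-2k_2\xi^2}\le\beta/4$. On that event, $\widehat Q_l\ge a_1A_l+a_0B_l$ for every $l$.

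For $I\subseteq\{1,\dots,L\}$, let $M_I$ be the ordered product whose $l$th factor is $A_l$ if $l\in I$ and $B_l$ otherwise. On the same event, Lemma 1 gives
$$D(\widehat Q_1\cdots\widehat Q_L)\ge\sum_{|I|\ge r}a_1^{|I|}a_0^{L-|I|}D(M_I).\tag{C.1}$$
The right side is always at most one.

Fix $I$ with $|I|\ge r$, and let $l_1<\dots<l_r$ be its first $r$ elements. Condition on all other blocks. Then
$$M_I=C_0A_{l_1}C_1\cdots A_{l_r}C_r$$
for fixed stochastic matrices $C_j$. Each $A_{l_j}C_j$ is an average of $k_1$ independent stochastic matrices with mean $\mathbf 1(\psi C_j)$. The factor $C_0$ cannot decrease $D$. Lemma 3 and (3.1) give $\mathbb E[(1-D(M_I))^2]\le\beta^2/4$, so $\mathbb ED(M_I)\ge1-\beta/2$.

Finally, $a_1\le q$ and $a_0\le1-q$ imply
$$\Pr(\mathrm{Bin}(L,q)\ge r)-\sum_{|I|\ge r}a_1^{|I|}a_0^{L-|I|}\le1-(a_0+a_1)^L\le2L\xi\le\beta/4.$$
Taking expectations in (C.1), the three errors add up to at most $\beta$. ∎

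### C.2 Proof of Proposition B.1

We use an explicit pair of measures with matching moments, constructed in Appendix D.

**Lemma 4.** *For $0<\rho\le1/2$ and $J\ge1$, there are finitely supported probability measures $\alpha$ on $[0,1]$ and $\alpha'$ on $[\rho/J^2,1]$ whose first $J$ moments agree and for which $\alpha(0)\ge1-7\rho$.*

**The rows.** Put $\lambda_j=4n_j$. For $\mu\in\{\alpha,\alpha'\}$, define
$$X_j^\mu=\frac1{\lambda_j}\sum_{u>0}u\,\Pi_u,\qquad\Pi_u\sim\mathrm{Poi}\Big(\frac{\lambda_j\mu(u)}{u|S|}\Big)\text{ independent}.$$
Then $\mathbb EX_j^\alpha\le7\rho/|S|$ and $\mathbb EX_j^{\alpha'}=1/|S|$. Let $\Xi_0$ and $\Xi_j$ be matrices with i.i.d. entries, distributed respectively as
$$\frac{\rho+\alpha(0)}{|S|}+\sum_{i=1}^rX_i^\alpha\qquad\text{and}\qquad\frac\rho{|S|}+X_j^{\alpha'}+\sum_{i\ne j}X_i^\alpha,\tag{C.2}$$
with independent summands. Obtain $W_j$ by normalizing the rows of $\Xi_j$. Let $\Gamma_j(x)$ be the set of columns in which the summand $X_j^{\alpha'}$ of row $x$ is positive. We specify the coupling between different $j$ below.

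**Properties (a)–(c).** If $X$ is a combination of independent Poisson variables with weights in $[0,1]$, the Chernoff bounds give
$$\Pr(X\ge2M)\le e^{-M/3}\ \text{ for }M\ge\mathbb EX,\qquad\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}.$$
Since $\lambda_1\ge|S|^a$, a union bound shows that the following hold with probability $1-o(1)$.

- In every row and column of every $\Xi_j$, the summands $X_i^\alpha$ total at most $14r\rho$.
- In every row, the summands $X_j^{\alpha'}$ total between $1/2$ and $2$.
- In every row and column, at most $2\lambda_jJ^2/\rho=\kappa_j$ summands $X_j^{\alpha'}$ are positive.

For the last item, note that the total of the corresponding variables $\Pi_u$ has mean at most $\lambda_jJ^2/\rho$. This item is (c).

All row sums now lie in $[1/2,3]$. After normalization, the nonuniform part of $W_0$ has row and column sums at most $28r\rho\le\omega$, which gives (a). The mass of $W_j(x,\cdot)$ outside $\Gamma_j(x)$ is at most $2(\rho+14r\rho)\le\omega$, and every entry is at least $\rho/(3|S|)$. This gives (b).

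**Property (d).** Fix $j$. Given $X_j^\mu$, draw a Poisson count with mean $\lambda_j(\mu(0)/|S|+X_j^\mu)$. By Poisson thinning, its unconditional law is that of $\sum_{b\ge1}b\,\mathrm{Poi}(\theta_b(\mu))$, with independent terms, where
$$\theta_b(\mu)=\frac{\lambda_j}{|S|}\int\frac{e^{-u}u^{b-1}}{b!}\,\mu(du)\qquad(0^0=1).$$
Expand $e^{-u}$ in a power series. The terms of degree at most $J$ agree for $\alpha$ and $\alpha'$, and all other moments differ by at most one. For $J\ge11$,
$$\sum_{b\ge1}|\theta_b(\alpha)-\theta_b(\alpha')|\le\frac{\lambda_j}{|S|}\sum_{s>J}\frac{2^s}{s!}\le\frac{\lambda_j}{|S|}2^{-J}.$$
This bounds the total variation distance between the two counts.

The other summands in (C.2) add independent counts with the same law in both cases. Summing over columns, the count vectors with conditional means $\lambda_j\Xi_0(x,\cdot)$ and $\lambda_j\Xi_j(x,\cdot)$ are within $\lambda_j2^{-J}\le|S|^{-2}$ in total variation.

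Listing the counted points in uniformly random order and then appending fresh draws produces an i.i.d. sequence from the normalized row. Every row of $\Xi_0$ sums to at least $\alpha(0)\ge1/2$, so its total count is below $n_j$ with probability at most $e^{-n_j/4}$. The two rows and their sequences can therefore be coupled so that the first $n_j$ entries agree, except with probability $|S|^{-2}+e^{-n_j/4}$.

For each $x$, take these $r$ couplings conditionally independent given the type-$0$ row and sequence. Do so independently across $x$. This preserves the law of each $\Xi_j$ and of its summands. A union bound over the $r|S|$ pairs $(j,x)$ gives (d). ∎

## D Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 1

Part 1 holds for each column minimum. For part 2, write $M=q\mathbf 1\psi+(1-q)R$ and $M'=q'\mathbf 1\psi'+(1-q')R'$, with $q=D(M)$, $q'=D(M')$ and $R,R'$ stochastic. Every term of $MM'$ except $(1-q)(1-q')RR'$ has identical rows.

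For part 3, let $m$ attain $t_*$ and put $q=m/t_*$. The $j$th term is at most $1-D(P^j)\le(1-q)^{\lfloor j/m\rfloor}$. These bounds sum to $m/q=t_*$. ∎

### D.2 Proof of Lemma 2

Let $m$ attain $t_*$ and put $q_0=m/t_*$. If $q_0\ge\epsilon$, take $m'=m$. Otherwise, take $m'=jm$ with $j=\lceil\epsilon/q_0\rceil$. Then $m'/t_*=jq_0\in[\epsilon,2\epsilon]$, and Lemma 1 gives
$$D(P^{m'})\ge1-e^{-jq_0}\ge(1-\epsilon)jq_0.$$
In both cases, $m'\le t_*$ and $\epsilon/2\le q\le D(P^{m'})$.

For $r=1$, take $L=1$. For $r\ge2$, let $x$ attain (1.1) and let $L\sim\mathrm{Poi}(x/q)$. Then $\mathrm{Bin}(L,q)\sim\mathrm{Poi}(x)$, so
$$\mathbb E\big[Lq-K_r\Pr(\mathrm{Bin}(L,q)\ge r\mid L)\big]=0.$$
The expression in brackets vanishes at $L=0$. It is therefore nonpositive for some $L\ge1$. ∎

### D.3 Proof of Lemma 3

We first record a standard self-normalized inequality; compare de la Peña et al. (2009, Chapter 2). Let $Y_1,\dots,Y_k$ be independent, centered and bounded. Put $V=\sum_iY_i^2$ and $B=\mathbb EV$. Then, for $\ell\ge1$,
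$$\Pr\Big(\big(\textstyle\sum_iY_i\big)^2>40\ell(V+B)\Big)\le4e^{-\ell}.\tag{D.1}$$

To verify this, take an independent copy $(Y_i')$. With probability at least $1/2$, both $(\sum_iY_i')^2$ and $\sum_iY_i'^2$ are at most $4B$. If these bounds and the event in (D.1) hold, then
$$\big(\textstyle\sum_i(Y_i-Y_i')\big)^2>2\ell\sum_i(Y_i-Y_i')^2,$$
since otherwise $(\sum_iY_i)^2\le8B+8\ell(V+4B)\le40\ell(V+B)$. Given the absolute values of the differences, their signs are independent and uniform. Hoeffding's inequality bounds the probability of the last display by $2e^{-\ell}$, which proves (D.1).

**Induction over test functions.** Put $h=40\ell/k\le1/4$. Fix a reference state $x_0$ and a state $x$, and write $\delta_x$ for the point mass at $x$. Define
$$d_j=(\delta_x-\delta_{x_0})M_1\cdots M_j,\qquad w_0=\delta_x+\delta_{x_0},\qquad w_j=w_{j-1}M_j+2^j\psi_j.$$
Thus $d_j$ has total mass zero and $w_j$ has total mass $2^{j+1}$. For $g\in[0,1]^S$, let
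$$Z_j(g)=\big((d_jg)^2-h^jw_jg\big)_+\in[0,1],\qquad e_j=\sup_g\mathbb EZ_j(g).$$
The supremum is over deterministic $g$ and lies outside the expectation. We claim that $e_j\le8e^{-\ell}$ for all $j$.

We have $e_0=0$, because $(g(x)-g(x_0))^2\le g(x)+g(x_0)$. For $j\ge1$, fix $g$ and condition on the $\sigma$-field $\mathcal F$ generated by $M_1,\dots,M_{j-1}$. The variables $Y_i=d_{j-1}G_{j,i}g$ are conditionally independent. They are centered, since $d_{j-1}\mathbf 1=0$, and their average is $d_jg$.

Let $\zeta_i=Z_{j-1}(G_{j,i}g)$. The function $G_{j,i}g$ lies in $[0,1]^S$ and is independent of $\mathcal F$, so $\mathbb E\zeta_i\le e_{j-1}$. By the definition of $\zeta_i$,
$$\sum_iY_i^2\le kh^{j-1}w_{j-1}M_jg+\sum_i\zeta_i,$$
$$\sum_i\mathbb E[Y_i^2\mid\mathcal F]\le kh^{j-1}2^j\psi_jg+\sum_i\mathbb E[\zeta_i\mid\mathcal F].$$
Apply (D.1) conditionally. Except with probability $4e^{-\ell}$,
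$$(d_jg)^2\le h^jw_jg+\frac hk\sum_i\big(\zeta_i+\mathbb E[\zeta_i\mid\mathcal F]\big).$$
Hence $e_j\le2he_{j-1}+4e^{-\ell}$, and the claim follows.

**From test functions to column minima.** Write $M=M_1\cdots M_r$. The measure $\nu=w_r-\delta_xM$ does not depend on $x$. It dominates $\delta_{x_0}M$ and has mass at most $2^{r+1}$. Let $Z_{x,y}$ denote $Z_r(\mathbf 1_{\{y\}})$ for the state $x$.

If $x$ minimizes column $y$, then $M(x,y)\le M(x_0,y)\le\nu(y)$, so $w_r(y)\le2\nu(y)$. Therefore
$$\Big(M(x_0,y)-\min_xM(x,y)\Big)^2\le2h^r\nu(y)+\sum_xZ_{x,y}.$$
The quantities being squared sum over $y$ to $1-D(M)$. By the Cauchy–Schwarz inequality,
$$(1-D(M))^2\le|S|\Big(2^{r+2}h^r+\sum_{x,y}Z_{x,y}\Big).$$
Taking expectations proves the lemma. ∎

### D.4 Proof of Lemma 4

On the $J+2$ nodes $0,\rho,1^2,2^2,\dots,J^2$, define $v(z)=\prod_{z'\ne z}(z-z')^{-1}$. These are the weights of a divided difference of order $J+1$, so $\sum_zv(z)z^s=0$ for $0\le s\le J$. The positive and negative parts of $v$ therefore have equal mass and equal first $J$ moments.

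Normalize both parts and divide the nodes by $J^2$. Let $\alpha$ be the part containing $0$, and let $\alpha'$ be the other. Direct calculation gives
$$|v(0)|=\frac1{\rho\,(J!)^2},\qquad|v(i^2)|=\frac2{(i^2-\rho)(J-i)!\,(J+i)!}\le\frac{4\rho}{i^2}|v(0)|.$$
The weight $v(\rho)$ has the opposite sign to $v(0)$. Since $\sum_i4/i^2<7$, we obtain $\alpha(0)\ge1/(1+7\rho)\ge1-7\rho$. ∎
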